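\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\U}{\mathcal{U}}

\title{Finite-Time Escape in Large Swarms of Point-Mass Robots using Dynamic Vortex Potential Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic vortex potential field (PF) is meant to turn robots around one another, but it also does work on them. This paper asks how much speed a swarm can draw from its own collision avoidance inputs. The robots are planar point masses with unsaturated inputs. It is shown that an isolated pair never collides and has bounded speeds. In contrast, for every sufficiently large number of robots and every gain, there is a motion in which all robots go to infinity in finite time, while their passing distances tend to zero. This remains true when bounded attractive inputs are added. An angular momentum estimate shows that, for any number of robots, a motion can terminate only if speeds become unbounded. Among the laws obtained by varying the weight of the radial component of the field, exactly one gives global collision-free motions for all swarm sizes and all distinct initial positions, namely the one that does no work. Finally, if the original field is projected so as to hold speeds constant, an isolated pair collides from an open set of initial states.
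\end{abstract}

\section{Introduction}

Potential fields (PFs) are widely used for collision avoidance in robot swarms, since each robot only has to add up contributions from the others. In a vortex PF, \cite{DeLuca}, the gradient is turned through a right angle, so that a robot is sent around an obstacle. In a dynamic PF, \cite{Park}, the potential depends on the relative velocity and is switched off when the obstacle recedes. Martis and Rao, \cite{MR}, combine these ideas into a reciprocal law for cooperative robots. They analyse a pair of robots and argue that the conclusions carry over to any number.

The closed-loop equations in \cite{MR} are obtained by using the rotated gradients as accelerations. Although the robots there are described as moving at constant speed, these equations do not preserve speed: two robots that pass on the side preferred by the field separate faster than they approached. For one pair, this happens once. In a swarm, a robot can carry its extra speed into another encounter, which then takes place sooner. The question considered here is whether such gains can accumulate without limit in finite time. We show that they can.

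The closest guarantees for arbitrary swarm sizes concern laws that have an energy bound built in. Examples are flocking with a repulsive potential, \cite{CD}, and singular velocity alignment, for which sharp conditions are given in \cite{CCMP,CFP}. Gyroscopic avoidance inputs, which do no work, are used together with potential or braking terms in \cite{Chang,Sabattini}. The dynamic vortex PF has no such energy bound, and its radial component can be attractive. For our positive result, we isolate a colliding cluster as in \cite{CCMP}, but replace dissipation by the growth of its angular momentum.

Escape to infinity in finite time is known for gravitating bodies, \cite{Gerver,Xia,Xue}. The picture of fast messengers running around an expanding polygon is borrowed from Gerver, \cite{Gerver}, whose construction draws energy from shrinking binaries. Piecewise straight motions that conserve momentum but not energy, including self-similar ones, are studied by Knauf and Quaschner, \cite{KQ}, with a nondeterministic rule at each meeting. Approximating a chain of collisions by a true orbit is also an established idea, \cite{BM}. In the present problem, there are no binaries and the outcome of a pass is dictated by the control law. The task is to find a chain that this law can realise. For the law of \cite{MR}, this depends on a deflection that appears only at second order in the gain.

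The law of \cite{MR} is treated as the member $c=2$ of a family in which $c$ weights the radial component. For point masses with unsaturated inputs, the contributions are as follows.
\begin{enumerate}
\item For $c=2$, an isolated pair never collides. If it starts far enough apart, its clearance is at least a constant times the gain divided by the initial relative speed (Theorem~\ref{thm:pair}).
\item For any $c$ and any number $N$ of robots, a motion continues without collision as long as the relative speeds are square integrable in time. For the work-free law, $c=-1$, it therefore continues forever (Theorem~\ref{thm:cont}).
\item For every $c\neq-1$ and all sufficiently large $N$, some motion escapes to infinity in finite time (Theorem~\ref{thm:escape}). This is the main result. Among sufficiently many stationary robots placed on a regular polygon, one robot can reach infinite speed within a bounded region (Theorem~\ref{thm:stat}).
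\item For $c=2$, large $N$, any gain and no attractive inputs, robots of any positive radius come into contact from an open set of slow, widely spaced initial states in which every pair would be safe on its own (Theorem~\ref{thm:radius}).
\end{enumerate}

The model is set up in Sec.~\ref{sec:prelim} and these results are proved in Sec.~\ref{sec:main}. In Sec.~\ref{sec:const}, it is shown that holding the speeds constant by projection leads to collisions even for a pair. The remaining questions are listed in Sec.~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Robot description}

The plane is identified with $\mathbb C$, and $a\cdot b=\Re(\bar ab)$, $a\times b=\Im(\bar ab)$. Robots $R_0,\dots,R_{N-1}$ have positions $x_j$ and velocities $v_j=\dot x_j$. For a relative position $x\ne0$ and a relative velocity $v$, write
\[
r=|x|,\qquad s=|v|,\qquad v=(V_r+iV_\theta)\,x/r .
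\]
At unit gain, the potential of \cite{MR} is $\U=V_r^2/(sr)$ if $V_r<0$, and $\U=0$ otherwise. Its rotated gradient $-i\nabla_x\U$ is the case $c=2$ of
\begin{equation}\label{eq:f}
f_c(x,v)=\begin{cases}\dfrac{V_r}{sr^2}\,(cV_\theta+iV_r)\,\dfrac xr&\text{if }V_r<0,\\[4pt] 0&\text{otherwise,}\end{cases}\qquad c\in\mathbb R .
\end{equation}
With gain $\lambda>0$ and additional inputs $g_j$, the closed loop is
\begin{equation}\label{eq:loop}
\ddot x_j=\lambda\sum_{k\ne j}f_c(x_j-x_k,\,v_j-v_k)+g_j .
\end{equation}

Three properties of \eqref{eq:f} are used. First,
\begin{equation}\label{eq:cov}
f_c(ax,bv)=b|a|^{-2}f_c(x,v)\quad\text{for }a,b\in\mathbb C\setminus\{0\}\text{ with }b/a>0 .
\end{equation}
The choice $a=b=-1$ shows that the inputs of a pair are equal and opposite. Second, $|f_c|=O(s/r^2)$, and $f_c$ is locally Lipschitz on $x\neq0$, with local constants $O(s/r^3)$ in $x$ and $O(1/r^2)$ in $v$. This holds across $V_r=0$ and $v=0$, because $f_c$ is continuous, piecewise smooth and positively homogeneous of degree one in $v$. Third, the torque and the power are
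\begin{equation}\label{eq:torque}
x\times f_c=\U,\qquad v\cdot f_c=(c+1)\,\U\,V_\theta/r .
\end{equation}

\subsection{Engagement Dynamics}

For $N=2$, $c=2$ and $g_j=0$, the relative position satisfies $\ddot x=\mu f_2(x,\dot x)$ with $\mu=2\lambda$. In polar coordinates, these are the closed-loop equations of a cooperative pair in \cite{MR}. While $V_r<0$, set $V_r=-s\cos\psi$ and $V_\theta=s\sin\psi$, with $|\psi|<\pi/2$. Resolving $f_2$ along and across $v$ gives
\begin{equation}\label{eq:eng}
\dot r=-s\cos\psi,\quad
\dot s=\frac{3\mu s\cos^2\psi\sin\psi}{r^2},\quad
\frac{d}{dt}\arg v=-\frac{\mu G}{r^2},\quad
\dot\psi=\frac{s\sin\psi}{r}+\frac{\mu G}{r^2},
\end{equation}
where $G=G(\psi)=\cos\psi\,(1-3\sin^2\psi)$.

\section{Main Results}\label{sec:main}

The following assumptions hold throughout.
\begin{enumerate}[label=A.\arabic*]
\item The initial positions are distinct.
\item Each $g_j$ is a locally Lipschitz function of the state, and $|g_j|\le\kappa$ for some constant $\kappa$.
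\end{enumerate}
Assumption A.2 covers $g_j=0$, as well as the attractive input of \cite{MR} once it is smoothed near the goal. Each initial state determines a unique collision-free solution on a maximal interval $[0,T)$. It is called \emph{global} if $T=\infty$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{Collision Avoidance for an Isolated Pair}

\begin{theorem}\label{thm:pair}
Let $N=2$, $c=2$ and $g_j=0$. Every solution is global, has bounded speeds and satisfies $\inf r>0$. There is an absolute constant $C_0>0$ such that $\inf r\ge C_0\lambda/s_0$ whenever the initial values satisfy $r_0s_0\ge4\lambda$.
\end{theorem}

\begin{proof}
Once $V_r\ge0$, the robots move uniformly and $r$ never decreases again. Hence only an initial interval with $V_r<0$ has to be considered. Put $w=rs/\mu$, $H=w\sin\psi$ and $P=w\cos\psi>0$, and rescale time so that a prime denotes $(r^2/\mu)\,d/dt$. From \eqref{eq:eng},
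\begin{gather*}
(\log r)'=-P,\qquad w'=P(3\sin\psi\cos\psi-w),\qquad \psi'=H+G,\\
H'=P\cos\psi,\qquad P'=2P\sin\psi-w^2 .
\end{gather*}
Thus $H$ increases and $w\le\bar w=\max(w_0,3/2)$. As long as $\psi<\pi/4$,
\[
(4H-P)'=P(4\cos\psi-2\sin\psi)+w^2\ge P .
\]
Since $|4H-P|\le5\bar w$, the drop in $\log r$ during this stage is at most $10\bar w$.

The first instant with $\psi\ge\pi/4$, if there is one, is either the initial instant or has $\psi=\pi/4$ and $\psi'\ge0$. In both cases, $H\ge H_*=\min(w_0,1/2)/\sqrt2$ from then on. In particular $\psi$ stays positive, and
\[
\Big(\psi-\frac2H\Big)'=H+G+\frac{2\cos^2\psi}{H\sin\psi}\ge H-2\cos\psi+\frac{2\cos^2\psi}{H}\ge\frac H2 .
\]
This second stage therefore lasts at most $(\pi+4/H_*)/H_*$ in rescaled time, during which $P\le\bar w$. Altogether, $r\ge r_0e^{-K(w_0)}$ for a function $K$ that is continuous on $(0,\infty)$. Then $s=\mu w/r$ is bounded and, as $v_0+v_1$ is constant, the first assertion follows.

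Now let $r_0\ge r_1=4\lambda/s_0$. If $r$ never reaches $r_1$, there is nothing to prove. Otherwise, $|ds/dr|\le3\mu/(2r^2)$ gives $|s-s_0|\le 3\mu/(2r_1)$ at $r=r_1$, that is, $1/2\le w\le7/2$. Restarting the estimate there gives the bound with $C_0=4\exp(-\max_{[1/2,7/2]}K)$.
\end{proof}

\subsection{Collision Avoidance for Multiple Robots}

By \eqref{eq:torque}, the vortex inputs raise the angular momentum of a group at a rate equal to its total potential. A shrinking group with moderate speeds has too little angular momentum available to allow this.

\begin{theorem}\label{thm:cont}
Let $N\geq 2$ and $c$ be arbitrary. If a solution of \eqref{eq:loop} has $T<\infty$, then
\[
\int_0^T\max_{j,k}|v_j-v_k|^2\,dt=\infty .
\]
If $c=-1$, every solution is global.
\end{theorem}

\begin{proof}
Suppose that $T$ and the integral are both finite. Put $\bar s=1+\max_{j,k}|v_j-v_k|$ and $\ell(t)=\int_t^T\bar s$. Then
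\begin{equation}\label{eq:liminf}
\liminf_{t\to T}\ \ell(t)\bar s(t)=0,
\end{equation}
since otherwise $\bar s^2$ would dominate a multiple of $\bar s/\ell=-\frac{d}{dt}\log\ell$, which is not integrable up to $T$.

All distances have limits at $T$. Suppose that one limit is zero, and let $S$ be a maximal group of $n\ge2$ robots whose mutual distances tend to zero. Let $\rho(t)$ be the supremum of its diameter over $[t,T)$, so that $0<\rho\le\ell$. With $\bar x$ and $\bar v$ denoting averages over $S$, define
\[
L=\sum_{j\in S}(x_j-\bar x)\times(v_j-\bar v),\qquad Q=\sum_{j<k\text{ in }S}\U(x_j-x_k,v_j-v_k).
\]
Then $|L|\le n\rho\bar s$. The other robots stay away from $S$, so their inputs on $S$, together with the $g_j$, are $O(\bar s)$. By \eqref{eq:torque}, $\dot L\ge\lambda Q-C\rho\bar s$ for some constant $C$. Integrating from $t$ to a sequence of times that realises \eqref{eq:liminf}, along which $L\to0$, yields
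\begin{equation}\label{eq:budget}
\lambda\int_t^TQ\le\rho(t)\big(n\bar s(t)+C\ell(t)\big).
\end{equation}
For any pair in $S$ and any $t'\in[t,T)$, the Cauchy--Schwarz inequality gives
\[
2\sqrt{r(t')}\le\int_{t'}^T\frac{\max(-\dot r,0)}{\sqrt r}=\int_{t'}^T\sqrt{s\,\U}\le\Big(\ell(t)\int_t^TQ\Big)^{1/2}.
\]
Thus $4\rho(t)\le\ell(t)\int_t^TQ$. With \eqref{eq:budget}, this gives $4\lambda\le n\ell\bar s+C\ell^2$, contradicting \eqref{eq:liminf}.

Hence all distances are bounded below. The accelerations are then $O(\bar s)$, so the state converges to a collision-free state and the solution extends beyond $T$. This contradiction proves the first assertion.

For $c=-1$, the power in \eqref{eq:torque} vanishes. So $E=\sum|v_j|^2$ satisfies $\dot E\le2\kappa\sqrt{NE}$ and is bounded on bounded intervals. The first assertion then gives $T=\infty$.
\end{proof}

\subsection{Finite-Time Escape}\label{sec:escape}

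The growth of speed that Theorem~\ref{thm:cont} leaves possible does occur for every other value of $c$.

\begin{theorem}\label{thm:escape}
For every $c\ne-1$, there is an integer $N_0(c)$ with the following property. For each $N\ge N_0(c)$, there is an $\alpha=\alpha(N,c)>0$ such that, for every $\lambda>0$ and all $g_j$ satisfying A.2, the system \eqref{eq:loop} has a solution with $T<\infty$ and, as $t\to T$,
\[
|x_j(t)|\asymp(T-t)^{-\alpha}\ \text{ for all }j,\qquad \max_j|v_j(t)|\asymp(T-t)^{-1-\alpha}.
\]
Along this solution, $\liminf_{t\to T}|x_0-x_j|=0$ for every $j\ge1$. For $c=2$, the exponent satisfies $\alpha\sim\pi^2/(8N^2)$ as $N\to\infty$.
\end{theorem}

In this motion, $R_0$ runs around a ring formed by the other robots. Each pass makes it faster and aims it at the next robot. The proof has four steps: a single pass is analysed, an idealised chain of passes is constructed, each link of the chain is approximated by a true solution, and these solutions are joined exactly.

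\subsubsection{\textit{Step} 1: A single pass}

Let $\varsigma=\operatorname{sign}(c+1)$. A pass is normalised at its closest approach by
\begin{equation}\label{eq:pass}
\ddot y=\epsilon f_c(y,\dot y),\qquad y(0)=-\varsigma i,\qquad\dot y(0)=1 .
\end{equation}

\begin{lemma}\label{lem:pass}
There are $\epsilon_0>0$ and a smooth function $z:(-\epsilon_0,\epsilon_0)\to\mathbb C\setminus\{0\}$ such that the following hold for $|\epsilon|<\epsilon_0$.
\begin{enumerate}[label=(\roman*)]
\item The solution $y_\epsilon$ of \eqref{eq:pass} exists on $\mathbb R$ and $|\dot y_\epsilon-1|\le1/4$. Also, $\dot y_\epsilon=1$ for $t\ge0$, and $\dot y_\epsilon=1/z(\epsilon)+O(1/(1+|t|))$ for $t\le0$, uniformly in $\epsilon$.
\item Let $Y$ solve \eqref{eq:pass}, with an extra acceleration $e(t)$, on an interval containing $0$. If $\int|e|\le1/10$, then $|\dot Y-\dot y_\epsilon|\le2\int|e|$ and $|Y|\ge1/2$ on that interval.
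\item $z(0)=1$ and $z'(0)=\big(|c+1|+i(c-2)\big)/3$. If $c=2$, then $\Im z(\epsilon)\sim-\pi\epsilon^2/32$ as $\epsilon\to0$.
\end{enumerate}
\end{lemma}

Thus a pass multiplies the relative velocity by the complex number $z(\epsilon)$.

\begin{proof}
For a continuous function $u$ with $\|u-1\|_\infty\le1/2$, the path $y[u](t)=-\varsigma i+\int_0^tu$ satisfies $|y[u]|\ge\frac12\sqrt{1+t^2}$. This set of functions is convex, and $|y[u]-y[\tilde u]|\le|t|\,\|u-\tilde u\|_\infty$. The bounds on $f_c$ therefore give
\[
|f_c(y[u],u)|\le\frac C{1+t^2},\qquad
|f_c(y[u],u)-f_c(y[\tilde u],\tilde u)|\le\frac{C\|u-\tilde u\|_\infty}{1+t^2}.
\]
For small $\epsilon_0$, the map $u\mapsto1+\epsilon\int_0^tf_c(y[u],u)$ has Lipschitz constant at most $1/2$ and takes values in $\|u-1\|_\infty\le1/4$. Its fixed point is $\dot y_\epsilon$. Defining $z=1/\dot y_\epsilon(-\infty)$ gives the estimate for $t\le0$.

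For (ii), as long as $|\dot Y-1|\le1/2$, the quantity $\Delta=\sup|\dot Y-\dot y_\epsilon|$ satisfies $\Delta\le\Delta/2+\int|e|$. Then $|\dot Y-1|\le1/4+1/5<1/2$, so the condition persists on the whole interval.

The formula in the first line of \eqref{eq:f} vanishes at $V_r=0$. Hence $y\cdot\dot y$ has a positive derivative at each of its zeros, and so it has the sign of $t$. This completes (i). The same reasoning applies if that formula is used for both signs of $V_r$, so the switch in \eqref{eq:f} may be ignored on $t\le0$. Without the switch, the above map is smooth in $u\in C_b((-\infty,0])$, since each $x$-derivative of $f_c$ gains a factor $1/|y[u]|$ that offsets the factor $|t|$ in a variation of $y[u]$. By the implicit function theorem, $z$ is smooth, and
\[
z'(0)=\int_{-\infty}^0f_c(t-\varsigma i,1)\,dt=\int_{-\infty}^0\frac{|c+1|t^2+i(t^3-ct)}{(1+t^2)^{5/2}}\,dt=\frac{|c+1|+i(c-2)}3 .
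\]

For $c=2$, equations \eqref{eq:eng} with $\mu=\epsilon$ give
\[
\frac d{dt}\,\frac{\cos^2\psi}{rs}=\frac G{r^2}-\epsilon\,\frac{\sin\psi\cos^2\psi\,(5-9\sin^2\psi)}{r^3s}.
\]
The differentiated quantity vanishes at $t=0$ and $t=-\infty$. Therefore
\[
\arg z=-\epsilon\int_{-\infty}^0\frac G{r^2}\,dt=-\epsilon^2\int_{-\infty}^0\frac{\sin\psi\cos^2\psi\,(5-9\sin^2\psi)}{r^3s}\,dt .
\]
At $\epsilon=0$, one has $s=1$, $1/r=\sin\psi$ and $dt/r^2=d\psi$. By dominated convergence, the last integral tends to
\[
\int_0^{\pi/2}\sin^2\psi\cos^2\psi\,(5-9\sin^2\psi)\,d\psi=\frac{5\pi}{16}-\frac{9\pi}{32}=\frac\pi{32}.\qedhere
\]
\end{proof}

\subsubsection{\textit{Step} 2: A self-similar chain}

Put $m=N-1$. For the rest of the proof, the escape time is placed at $t=0$.

\begin{definition}
Let $0<\tau<1$ and $\sigma\in\mathbb C\setminus\{0\}$, and put $t_n=-\tau^n$ for $n\in\mathbb Z$. In the \emph{chain} defined by $(\tau,\sigma)$, robot $R_0$ meets $R_j$ at the point $\sigma^n$ at time $t_n$, where $1\le j\le m$ and $j\equiv n+1\pmod m$. Every robot moves uniformly between its own consecutive meetings.
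\end{definition}

With
\[
\nu=\frac\sigma\tau,\qquad A=\frac{\sigma-1}{1-\tau},\qquad B=\frac{\sigma^m-1}{1-\tau^m},\qquad W_*=\frac A\nu-\frac B{\nu^m},
\]
the velocities of $R_0$ and its partner are $A\nu^{n-1}$ and $B\nu^{n-m}$ before meeting $n$, and $A\nu^n$ and $B\nu^n$ after it. Their incoming relative velocity is $\nu^nW_*$.

\begin{lemma}\label{lem:chain}
For all large $m$, there are a chain with $|\sigma|>1$ and a number $\epsilon_*\in(0,\epsilon_0)$ such that:
\begin{enumerate}[label=(\alph*)]
\item $A+B=A/\nu+B/\nu^m$ and $A-B=z(\epsilon_*)W_*\neq0$;
\item no robot visits the origin, and robots coincide only at the prescribed meetings;
\item between meetings, the $N$ velocities are distinct;
\item $z'(\epsilon_*)/\nu$ is not real.
\end{enumerate}
For $c=2$, the number $\alpha=\log|\sigma|/\log(1/\tau)$ satisfies $\alpha\sim\pi^2/(8m^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pass}(iii), the values $z(\epsilon)$ for small $\epsilon>0$ form a continuous graph $\Im z=\Gamma(\Re z-1)$, where $\Gamma(\xi)\sim-b\xi^p$ as $\xi\downarrow0$. Here $(p,b)=(2,\pi/32)$ if $c=2$, and $(p,b)=(1,(2-c)/|c+1|)$ otherwise. It may be assumed that $b>0$; if not, the construction is applied to $\bar z$ and the resulting chain is conjugated.

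Define $h_m$ by $b(4h_m)^p=4\pi/m$, and let $h\in[h_m/2,2h_m]$. As $m\to\infty$, $h$ tends to zero and $mh$ is bounded away from zero. All estimates below are uniform in $h$. Set
\[
\tau=e^{-2h},\qquad\sigma=e^\eta,\qquad\eta=(\delta-2\pi i)/m,\qquad|\delta|\le m^{-1/2}.
\]

\emph{Momentum.} Let $\Phi(\eta,h)=\sinh\eta+(\cosh\eta-1)\coth h$. Direct expansion gives $A(1-\nu^{-1})=\Phi(\eta,h)$ and $B(1-\nu^{-m})=\Phi(\delta,mh)$. The first equation in (a) thus asks for a zero of the following holomorphic function of $\delta$:
\[
\Phi(\delta,mh)+\Phi(\eta,h)=\delta+\eta+\frac{\eta^2}{2h}+O(|\delta|^2+m^{-2})=\delta+O(1/m).
\]
By Rouch\'e's theorem, there is exactly one zero in the disc. It is simple, and so depends continuously on $h$. It is $O(1/m)$, which gives $\eta=-2\pi i/m+O(m^{-2})$. Substituting back,
\begin{equation}\label{eq:delta}
\delta=\frac{2\pi^2}{m^2h}+\frac{2\pi i}m+O(m^{-2}),\qquad\log|\sigma|=\frac{\Re\delta}m\sim\frac{2\pi^2}{m^3h}>0 .
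\end{equation}

\emph{Relative velocity.} From $\nu=e^{2h+\eta}$, it follows that $\Re\nu-1\sim2h$ and $\Im\nu\sim-2\pi/m$. Since $|\nu-1|=O(h)$ and $|\nu^m-1|\ge e^{2mh}-1\geq 2mh$, the ratio $\beta=(\nu-1)/(\nu^m-1)$ is $O(1/m)$. The momentum equation gives $W_*=(1+\beta)A/\nu\ne0$ and $A-B-W_*=2A(1-\nu^{-1})$. Hence
\[
Z(h):=\frac{A-B}{W_*}=1+\frac{2(\nu-1)}{1+\beta}=2\nu-1+O(h/m).
\]
So $\Re Z-1\sim4h$ and $\Im Z\sim-4\pi/m$, and
\[
\Im Z-\Gamma(\Re Z-1)=\frac{4\pi}m\big((h/h_m)^p-1+o(1)\big).
\]
This continuous function changes sign on $[h_m/2,2h_m]$. Choose $h$ to be a zero of it. Then $h\sim h_m$ and $Z=z(\epsilon_*)$ with $\epsilon_*\asymp h$, which proves (a). For $c=2$, one has $h_m^2=8/m$, and \eqref{eq:delta} gives the stated behaviour of $\alpha$.

\emph{Separation.} By \eqref{eq:delta}, the angles $\phi=-\Im\eta$ and $\phi'=\Im\delta$ lie in $(0,\pi)$, and $m\phi+\phi'=2\pi$. By self-similarity, it suffices to consider $t_0\le t<t_1$. For $0\le k<m$, the robot that last met $R_0$ at time $t_{-k}$ is at
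\[
\sigma^{-k}\big(1+\vartheta_k(\sigma^m-1)\big),\qquad\vartheta_k=\frac{1-\tau^k|t|}{1-\tau^m}\in[0,1).
\]
The fraction $\vartheta_k$ increases with $k$. The segment from $1$ to $\sigma^m=e^\delta$ avoids the origin, and the argument increases along it from $0$ to $\phi'$. These $m$ robots therefore have strictly increasing arguments in $[0,2\pi-\phi)$. Robot $R_0$ is on the segment from $1$ to $\sigma$, so its argument is in $(-\phi,0]$, and it equals $0$ only at $t_0$. This proves (b).

The momentum equation gives $|B/A|=|1-\nu^{-1}|/|1-\nu^{-m}|=O(h)$. So the speeds $|A|>|B|>|B/\nu|>\cdots$ are distinct, which proves (c).

If $c\ne2$, the ratio in (d) tends to the non-real number $z'(0)$. If $c=2$, the smoothness of $z$ gives $\arg z'(\epsilon_*)\sim-\pi\epsilon_*/16$. This is of exact order $m^{-1/2}$, whereas $\arg\nu=O(1/m)$. So (d) holds in both cases.
\end{proof}

Lemma~\ref{lem:chain} determines $N_0(c)$. From here on, $N$ and the chain are fixed, and constants may depend on them and on $\lambda$ and $\kappa$.

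\subsubsection{\textit{Step} 3: One link of the chain}

Let $I=[t^-,t^+]=[-\tau^{-1/2},-\tau^{1/2}]$. The intervals $\tau^nI$ are adjacent, and each contains one meeting. On $\tau^nI$, for $n\geq0$, divide time by $\tau^n$, positions by $\sigma^n$ and velocities by $\nu^n$. Also relabel $R_1,\dots,R_m$ cyclically, so that the partner of $R_0$ is $R_1$. This is called \emph{frame $n$}. The chain looks the same in all frames. By \eqref{eq:cov}, the system \eqref{eq:loop} keeps its form in frame $n$, with gain
\[
\lambda_n=\lambda\tau^n|\sigma|^{-2n}\le\lambda\tau^n
\]
and with additional inputs bounded by $\kappa\tau^{2n}|\sigma|^{-n}\le\kappa\tau^n$.

A parameter
\[
X=\big(t_*,\bar x,\bar v,W,\epsilon,(p_j,u_j)_{j=2}^m\big)\in\mathbb R^{4N},
\]
with $t_*,\epsilon$ real and the other entries complex, defines a \emph{broken motion} on $I$ as follows. Robots $R_0$ and $R_1$ meet at $\bar x$ at time $t_*$. Their velocities are $\bar v\pm W/2$ before the meeting and $\bar v\pm W^+/2$ after it, where $W^+=z(\epsilon)W$. For $j\geq2$, robot $R_j$ has constant velocity $u_j$ and is at $p_j$ at time $t_*$. By Lemma~\ref{lem:chain}(a), the chain is the broken motion of a parameter $X_*$ with $W=W_*$ and $\epsilon=\epsilon_*$. Fix a small closed ball $\mathcal B$ about $X_*$.

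For $X\in\mathcal B$, the \emph{link} $S_n(X)$ is the solution of the true equations in frame $n$ with the following state at $t_*$. Take the state of the broken motion just after the meeting, and displace $R_0$ and $R_1$ symmetrically so that
\[
x_0-x_1=-\varsigma i\,d\,W^+,\qquad d=\frac{2\lambda_n}{\epsilon|W^+|^2}=O(\tau^n).
\]

\begin{lemma}\label{lem:link}
For large $n$, the link $S_n(X)$ exists on $I$ and depends continuously on $X\in\mathcal B$. Its positions on $I$, and its velocities at $t^\pm$, differ from those of the broken motion by $O(\tau^{n/2})$, uniformly in $X$. Moreover, $\max_j|v_j|\asymp1$ on $I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}(b), all distances in the broken motions, other than $|x_0-x_1|$, have a common positive lower bound. Follow the link from $t_*$ in both directions, for as long as these distances exceed half of that bound and the speeds stay below a large constant.

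On this interval, all inputs except the mutual input of $R_0$ and $R_1$ are $O(\tau^n)$. So the midpoint of this pair, and all other robots, follow the broken motion to within $O(\tau^n)$ in position and velocity. Write
\[
x_0-x_1=d\,W^+\,Y\big((t-t_*)/d\big).
\]
By \eqref{eq:cov} and the choice of $d$, the function $Y$ solves \eqref{eq:pass} with an extra acceleration whose integral norm, in the time variable of $Y$, is $O(\tau^n)$. Lemma~\ref{lem:pass} now gives $|x_0-x_1|\ge d|W^+|/2$ and $|v_0-v_1-W^+|\le|W^+|/2$. It also shows that $v_0-v_1$ differs from its value in the broken motion by
\[
O\Big(\tau^n+\frac d{d+|t-t_*|}\Big).
\]
On integration, the position error is $O(\tau^n+d\log(1/d))=O(\tau^{n/2})$. For large $n$, neither stopping condition is reached and no collision occurs, so the link exists on all of $I$. Continuity in $X$ follows because the equations are locally Lipschitz.
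\end{proof}

\subsubsection{\textit{Step} 4: Joining the links}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Let $\Psi^-(X)\in\mathbb R^{4N}$ be the state of the broken motion at $t^-$. Let $\Psi^+(X)$ be its state at $t^+$, expressed in the next frame. These maps are smooth, and $\Psi^+(X_*)=\Psi^-(X_*)$. Define $\Psi_n^\pm$ in the same way from $S_n(X)$. By Lemma~\ref{lem:link}, these maps are continuous and $\Psi_n^\pm=\Psi^\pm+O(\tau^{n/2})$. The links $S_n(X_n)$ form one solution of \eqref{eq:loop} if
\begin{equation}\label{eq:match}
\Psi_n^+(X_n)=\Psi_{n+1}^-(X_{n+1})\qquad\text{for all }n\ge n_0 .
\end{equation}

Put $M^\pm=D\Psi^\pm(X_*)$. It is first shown that the polynomial $\det(M^+-\zeta M^-)$ is not identically zero. The map $\Psi^-$ does not depend on $\epsilon$. Its other $4N-1$ arguments are local coordinates on the hypersurface of collision courses,
\[
\Sigma=\{(x_0-x_1)\times(v_0-v_1)=0\}.
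\]
Thus the $\epsilon$-column of $M^-$ vanishes, and its other columns form a basis of the tangent space of $\Sigma$. The coefficient of $\zeta^{4N-1}$ in the determinant is therefore non-zero exactly when the $\epsilon$-column of $M^+$ is transverse to $\Sigma$.

Up to a positive constant, the defining function of $\Sigma$ at $\Psi^+(X)$ is the value of $(x_0-x_2)\times(v_0-v_2)$ at $t^+$. For $X=X_*$, at time $t^+$,
\begin{align*}
v_0-v_2&=\nu W_*,& x_0-x_2&=(t^+-t_1)\,\nu W_*,\\
\partial_\epsilon(v_0-v_2)&=\tfrac12z'(\epsilon_*)W_*,& \partial_\epsilon(x_0-x_2)&=\tfrac12(t^+-t_0)\,z'(\epsilon_*)W_* .
\end{align*}
Hence the $\epsilon$-derivative of that function is
\[
\tfrac12(t_1-t_0)\,\big(z'(\epsilon_*)W_*\big)\times(\nu W_*),
\]
which is non-zero by Lemma~\ref{lem:chain}(d).

The determinant thus has finitely many zeros. Choose $\gamma\in(\tau^{1/2},1)$ such that none lies on $|\zeta|=\gamma$. On an annulus around this circle, there is a Laurent expansion
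\[
(M^+-\zeta M^-)^{-1}=\sum_{k\in\mathbb Z}\Lambda_k\zeta^k,\qquad K=\sum_k\|\Lambda_k\|\gamma^k<\infty .
\]
The matrices $\Lambda_k$ are real, and $M^+\Lambda_k-M^-\Lambda_{k-1}$ is the identity for $k=0$ and zero otherwise.

With $X_n=X_*+\xi_n$, equation \eqref{eq:match} takes the form
\[
M^+\xi_n-M^-\xi_{n+1}=E_n(\xi_n,\xi_{n+1}),\qquad|E_n|\le C\big(|\xi_n|^2+|\xi_{n+1}|^2+\tau^{n/2}\big),
\]
where $E_n$ is continuous and $C$ does not depend on $n$. It is solved by any fixed point of
\[
(\mathcal T\xi)_n=\sum_{l\ge n_0}\Lambda_{l-n}E_l(\xi_l,\xi_{l+1}).
\]
Consider $\mathcal K=\{(\xi_n)_{n\ge n_0}:|\xi_n|\le\gamma^n\}$, which is convex and compact in the product topology. For large $n_0$ and $\xi\in\mathcal K$, all $X_n$ lie in $\mathcal B$, and
\[
|(\mathcal T\xi)_n|\le KC\big(2\gamma^{n_0}+(\tau^{1/2}/\gamma)^{n_0}\big)\gamma^n\le\gamma^n .
\]
Each series converges uniformly on $\mathcal K$, so $\mathcal T:\mathcal K\to\mathcal K$ is continuous. By the Schauder--Tychonoff theorem, it has a fixed point.

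This gives a solution of \eqref{eq:loop} on $[\tau^{n_0}t^-,0)$. On $\tau^nI$, one has $|t|\asymp\tau^n$. Lemmas~\ref{lem:chain}(b) and~\ref{lem:link} then give
\[
|x_j|\asymp|\sigma|^n\asymp|t|^{-\alpha},\qquad\max_j|v_j|\asymp|\nu|^n\asymp|t|^{-1-\alpha}.
\]
In link $n$, robot $R_0$ comes within $|\sigma|^nd|W^+|=O(|\nu|^{-n})$ of its partner, and every other robot is its partner infinitely often. As \eqref{eq:loop} is autonomous, a shift of time completes the proof.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:cont} and~\ref{thm:escape}, all solutions of \eqref{eq:loop} are global for all $N$ if and only if $c=-1$. For approaching robots, this law is $f_{-1}=iV_rv/(sr^2)$. It has the same trigger, the same torque and the same head-on response as the law of \cite{MR}.
\end{remark}

\subsection{A Robot among Stationary Robots}

If the robots of the ring are held fixed, the ring does not expand, but the speed of $R_0$ still diverges.

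\begin{theorem}\label{thm:stat}
Let $c\ne-1$, and let $m$ stationary robots occupy the $m$-th roots of unity, with $m$ sufficiently large in terms of $c$. Let $R_0$ alone obey \eqref{eq:loop}. For every $\lambda>0$ and every $g_0$ satisfying A.2, there is a motion in which $R_0$ remains in a bounded region and its speed tends to infinity in finite time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pass}(iii), $|z(\epsilon)|>1$ and $\arg z(\epsilon)\ne0$ for small $\epsilon>0$. So, for large $m$, there is an $\epsilon_*>0$, tending to zero with $1/m$, such that $|\arg z(\epsilon_*)|=2\pi/m$. Put $\nu=z(\epsilon_*)$, $\tau=1/|\nu|$ and $\sigma=\tau\nu$. Let $R_0$ move uniformly between the vertices $\sigma^n$, reaching them at the times $t_n=-\tau^n$. Its velocity is multiplied by $z(\epsilon_*)$ at each vertex, and no other meetings occur. Property (d) of Lemma~\ref{lem:chain} holds as before, since $\arg\nu=O(\epsilon_*^2)$ when $c=2$.

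Division by $\sigma$ permutes the stationary robots, so Steps 3 and 4 apply on the state space $\mathbb R^4$ of $R_0$. The parameter is now $X=(t_*,W,\epsilon)$. In the broken motion, $R_0$ is at $1$ at time $t_*$, with velocity $W$ before and $W^+=z(\epsilon)W$ after. In the link, only $R_0$ is displaced, with $d=\lambda_n/(\epsilon|W^+|^2)$. The hypersurface is $\Sigma=\{(x_0-1)\times v_0=0\}$, and the transversality computation only loses its factor $\frac12$. The resulting solution has $|x_0|=O(1)$ and $|v_0|\asymp\tau^{-n}$ on $\tau^nI$.
\end{proof}

\subsection{Non-point Robots}

Let each robot be a disc of radius $R_{\mathrm{Rob}}$. By Theorem~\ref{thm:pair}, two discs that start far enough apart avoid contact if the gain is large compared with their speeds. The next result shows that this design rule fails for a swarm.

\begin{theorem}\label{thm:radius}
Let $c=2$, $g_j=0$ and $N\ge N_0(2)$. For all $\lambda,V,D,R_{\mathrm{Rob}}>0$, there is a non-empty open set of initial states such that:
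\begin{enumerate}[label=(\roman*)]
\item all initial speeds are less than $V$;
\item each pair, with the other robots removed, would stay more than $D$ apart forever;
\item in the swarm, two robots come within $2R_{\mathrm{Rob}}$ of each other.
\end{enumerate}
\end{theorem}

\begin{proof}
Start the solution of Sec.~\ref{sec:escape} at time $\tau^nt^-$. By Lemma~\ref{lem:chain}(b),(c) and Lemma~\ref{lem:link}, every pair then has $rs\asymp|\sigma\nu|^n$, which exceeds $4\lambda$ for large $n$. Fix such an $n$ and move the starting time to zero.

By \eqref{eq:cov}, $ax_j(t/a^2)$ solves the same equations for every $a>0$. This scaling preserves the products $rs$ and divides the speeds by $a$. For large $a$, (i) holds and $C_0\lambda/s>D$ for each pair, so (ii) follows from Theorem~\ref{thm:pair}. By Theorem~\ref{thm:escape}, some distance is less than $2R_{\mathrm{Rob}}$ at a time before the escape. All these inequalities are strict, so they persist for nearby initial states by continuous dependence.
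\end{proof}

\section{Comparison with Constant-Speed Steering}\label{sec:const}

A natural way to prevent escape is to keep $|v_j|=V$ by discarding the component of each input $F_j$ along $v_j$. The robots are then unicycles with turn rates $\omega_j=(v_j\times F_j)/V^2$. This modification destroys the guarantee of Theorem~\ref{thm:pair}.

\begin{theorem}\label{thm:const}
Let two robots apply the projected inputs, with $c=2$ and $g_j=0$. Suppose that they are initially approaching, with $0\le\psi_0\le\pi/4$ and $r_0<\lambda s_0/(4V^2)$. Then $r$ reaches zero within time $\sqrt2\,r_0/s_0$.
\end{theorem}

\begin{proof}
Put $\chi=s/(2V)$. The two velocities are $\bar v\pm v/2$, where $\bar v\perp v$ and $|\bar v|^2=V^2(1-\chi^2)$. The average of the projections onto their normals therefore acts as $1-\chi^2$ along $v$ and as $\chi^2$ across $v$. So \eqref{eq:eng} is replaced by
\[
\dot r=-s\cos\psi,\qquad\dot s=(1-\chi^2)\frac{6\lambda s\cos^2\psi\sin\psi}{r^2},\qquad\dot\psi=\frac{s\sin\psi}r+\frac{2\lambda\chi^2G}{r^2}.
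\]
While $0\le\psi\le\pi/4$, $r$ decreases and $s$ does not, so $r<\lambda s/(4V^2)$ persists. At $\psi=0$, one has $\dot\psi>0$. At $\psi=\pi/4$,
\[
\dot\psi=\frac s{\sqrt2\,r^2}\Big(r-\frac{\lambda s}{4V^2}\Big)<0 .
\]
Hence $\psi$ stays in $[0,\pi/4]$ and $\dot r\le-s_0/\sqrt2$. Since the speeds are fixed, the solution continues for as long as $r$ stays away from zero.
\end{proof}

\begin{remark}
In particular, a head-on pair collides whenever $\lambda>2Vr_0$, so raising the gain does not help. The cause is that $G$ changes sign at $\sin\psi=1/\sqrt3$, beyond which the field turns the robots back towards each other. The experiments in \cite{MR} use a proportional heading controller driven by the direction of the total field. That is a different closed loop, and the results here make no claim about it.
\end{remark}

\section{Conclusions}\label{sec:conc}

For point masses with unsaturated inputs, the torque of the dynamic vortex PF excludes collisions at bounded speed, whatever the number of robots. The work done by the field is harmless for an isolated pair, but it allows a sufficiently large swarm to escape to infinity in finite time. Within the family \eqref{eq:f}, changing the radial weight from $2$ to $-1$ is the only choice that makes all motions global for every swarm size. That law adds no kinetic energy to the swarm, although it does not fix individual speeds.

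Three questions are not settled here. The proof gives no numerical value of $N_0(2)$, and the smallest escaping swarm is unknown. The measure of the set of escaping initial states is not determined. Finally, for $c=2$ and $N\ge3$, a collision at a finite point with unbounded speeds is neither constructed nor excluded.

\begin{thebibliography}{99}
\bibitem{DeLuca} A. De Luca and G. Oriolo. Local incremental planning for nonholonomic mobile robots. In \emph{IEEE International Conference on Robotics and Automation}, 1994.
\bibitem{Park} D.-H. Park, H. Hoffmann, P. Pastor and S. Schaal. Movement reproduction and obstacle avoidance with dynamic movement primitives and potential fields. In \emph{IEEE-RAS International Conference on Humanoid Robots}, 2008.
\bibitem{MR} W. P. Martis and S. Rao. Cooperative collision avoidance in mobile robots using dynamic vortex potential fields. arXiv:2211.13720, 2022.
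\bibitem{CD} F. Cucker and J.-G. Dong. Avoiding collisions in flocks. \emph{IEEE Transactions on Automatic Control}, 55:1238--1243, 2010.
\bibitem{CCMP} J. A. Carrillo, Y.-P. Choi, P. B. Mucha and J. Peszek. Sharp conditions to avoid collisions in singular Cucker--Smale interactions. arXiv:1609.03447, 2016.
\bibitem{CFP} Y.-P. Choi, M. Fabisiak and J. Peszek. Alignment with nonlinear velocity couplings: collision-avoidance and micro-to-macro mean-field limits. arXiv:2409.10501, 2024.
\bibitem{Chang} D. E. Chang, S. C. Shadden, J. E. Marsden and R. Olfati-Saber. Collision avoidance for multiple agent systems. In \emph{IEEE Conference on Decision and Control}, pages 539--543, 2003.
\bibitem{Sabattini} L. Sabattini, C. Secchi and C. Fantuzzi. Collision avoidance for multiple Lagrangian dynamical systems with gyroscopic forces. \emph{International Journal of Advanced Robotic Systems}, 14, 2017.
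\bibitem{Gerver} J. L. Gerver. The existence of pseudocollisions in the plane. \emph{Journal of Differential Equations}, 89:1--68, 1991.
\bibitem{Xia} Z. Xia. The existence of noncollision singularities in Newtonian systems. \emph{Annals of Mathematics}, 135:411--468, 1992.
\bibitem{Xue} J. Xue. Non-collision singularities in a planar 4-body problem. \emph{Acta Mathematica}, 224:253--388, 2020.
\bibitem{KQ} A. Knauf and M. Quaschner. Nondeterministic particle systems. arXiv:2411.04038, 2024.
\bibitem{BM} S. V. Bolotin and R. S. MacKay. Periodic and chaotic trajectories of the second species for the $n$-centre problem. \emph{Celestial Mechanics and Dynamical Astronomy}, 77:49--75, 2000.
\end{thebibliography}

\end{document}
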